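# Surrogate Losses for Misspecified Contextual Optimization: An Euler Characteristic Criterion for Benign Landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

Under model misspecification, one would like a surrogate loss that generalizes and whose stationary points all give nearly best-in-class decisions. The CILO loss of Bennouna et al. (2025) has this property only after the zero predictor is excluded. We determine when any surrogate can do without such an exclusion. We consider polyhedral decisions, linear predictors with $m\ge2$ parameters under a uniform margin condition, and uniformly smooth surrogates that converge uniformly to their population versions. The training domain is a product of a closed connected manifold and a compact convex set.

We prove that surrogates whose stationary points are all $\varepsilon$-optimal exist for every $\varepsilon>0$ if and only if the domain has Euler characteristic zero. This fails on every compact convex domain, and on the unit sphere it holds exactly when $m$ is even. Among domains of nonzero Euler characteristic, surrogates that know the context law and return $k$ predictors have optimal worst-case excess loss $\Theta(\min\{1,\sqrt{m\log\gamma/k}\})$, for margin constants $\gamma\ge Cm^2$ and $k+1\le\gamma^{m/24}$. The lower bounds need no complexity assumption. The constructions are not computationally efficient.

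## 1 Introduction

A decision-maker must often act before costs are revealed, with only side information to rely on. In contextual optimization, a context $x$ is used to predict a cost vector $c$, and the decision minimizes the predicted cost over a feasible set $W$. When the hypothesis set is misspecified, the natural goal is to find its member with the lowest decision cost. The empirical decision cost is piecewise constant, so training usually relies on a surrogate loss (Elmachtoub and Grigas, 2022; Huang and Gupta, 2024).

Bennouna et al. (2025) ask a surrogate to be consistent under misspecification, to generalize, and to have a landscape that suits first-order methods. For linear predictors, they show that every nonzero stationary point of their CILO loss is a global minimizer. The word "nonzero" matters. CILO is positively homogeneous, so the uninformative predictor $\theta=0$ always minimizes it. To avoid this point, they propose a norm constraint and a logarithmic barrier.

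We ask whether a better surrogate could remove the exception. NP-hardness does not answer this question, since a loss may have a good landscape and still be expensive to evaluate. We show that the answer depends only on the topology of the training domain. Related work is discussed in Appendix A.2.

### 1.1 Problem setup

A *model* consists of a polytope $W\subset\mathbb R^d$ with at least two vertices, a context law $\mu$, and a linear hypothesis set $\hat c_\theta(x)=\Phi(x)\theta$, where $\theta\in\mathbb R^m$ and $m\ge2$. Let $\mathcal P$ be the set of laws of $(x,c)$ with $x\sim\mu$ and $\|c\|\le1$. As in Bennouna et al. (2025), the target loss breaks ties in the worst way:

$$
\ell_P(\theta)=\mathbb E_P\Big(\max_{w\in W^\star(\hat c_\theta(x))}c^\top w\Big),\qquad W^\star(\tilde c)=\arg\min_{w\in W}\tilde c^\top w .
$$

We write $\beta_P^\star=\min_\theta\ell_P(\theta)$ and call $\ell_P(\theta)-\beta^\star_P$ the *excess loss*. Let $\Delta_\theta(x)$ be the difference between the two smallest values of $\hat c_\theta(x)^\top w$ over the vertices of $W$, counted with multiplicity. We assume the following throughout.

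**Assumption 1.** The set $W$ lies in the unit ball, and $\|\Phi(x)\|_{\rm op}\le1$. For some $\gamma\ge2$, all unit vectors $\theta$ and all $t\ge0$, we have $\mu(\Delta_\theta(x)\le t)\le\gamma t$.

This implies the uniqueness, boundedness and margin assumptions of Bennouna et al. (2025), with margin exponent one. For $\theta\ne0$, we denote the almost surely unique decision by $\pi_\theta(x)$. It depends only on the direction of $\theta$. Note that $\ell_P(0)\ge\ell_P(\theta)$ for all $\theta$. We call $P$ *decision-well-specified* if some $\pi_\theta(x)$ almost surely minimizes $\mathbb E(c\mid x)^\top w$ over $W$.

### 1.2 Our contribution

For every model satisfying Assumption 1, we characterize the domains on which a smooth, generalizable surrogate can have only near-optimal stationary points (**Theorem 2**). On those domains, all stationary points of our empirical surrogate are $\varepsilon$-optimal with high probability after $O(m\log(\gamma/\varepsilon)/\varepsilon^2)$ samples (**Theorem 3**). For the other domains, we find the worst-case trade-off between accuracy and the number of predictors returned, up to universal constants in the stated parameter range (**Theorem 4**). Finally, we give a model in which consistency and generalization force a spurious local minimizer on every domain, if one predictor is returned (**Theorem 5**).

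Section 2 defines the surrogates and states the characterization. Section 3 gives the construction and the remaining guarantees. Section 4 discusses their scope. All proofs are in the appendix.

## 2 Our approach

We allow a surrogate to be any functional of the distribution. In particular, like CILO, it need not be an average of per-sample losses. It may also use auxiliary variables.

**Definition 1.** (Domain) A *domain* is a set $Z=M\times C$. Here $M$ is a compact connected smooth submanifold of a Euclidean space, without boundary, and $C\subset\mathbb R^D$ is compact and convex with nonempty interior. Either factor may be a point (for $C$, take $D=0$). A point $z=(u,y)$ is *stationary* for $L$ if $\nabla_uL(z)=0$ and $\nabla_yL(z)^\top(y'-y)\ge0$ for all $y'\in C$.

Examples are balls, spheres, tori and shells $\{r_1\le\|\theta\|\le r_2\}$ with $0<r_1<r_2$. The Euler characteristic of a domain is $\chi(Z)=\chi(M)$.

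**Definition 2.** (Surrogate) A *$k$-surrogate* on $Z$ assigns to each population or empirical distribution $Q$ a continuous loss $L_Q:Z\to\mathbb R$ and a continuous link $\psi_Q=(\theta_Q^1,\dots,\theta^k_Q):Z\to(\mathbb R^m)^k$.

- It is *generalizable* if, for every $\eta>0$, the empirical law $P_n$ of $n$ independent samples satisfies
$$
\sup_{P\in\mathcal P}\mathbb P\Big(\sup_{z\in Z}\big(|L_{P_n}(z)-L_P(z)|+\|\psi_{P_n}(z)-\psi_P(z)\|\big)>\eta\Big)\longrightarrow0 .
$$
- It is *smooth* if the gradients $\nabla L_P$ exist and are bounded and Lipschitz, uniformly over $P\in\mathcal P$.
- It is *$\varepsilon$-benign* if $\min_j\ell_P(\theta^j_P(z))\le\beta_P^\star+\varepsilon$ for every $P\in\mathcal P$ and every stationary point $z$ of $L_P$.

The usual case is $k=1$ with the identity link. General links allow for reparametrization and for the proximal maps used in Moreau smoothing. Taking $k>1$ allows for several runs, as in a grid search, followed by a perfect choice of the best one. Generalizability is a two-sided version of the bound in Theorem 3 of Bennouna et al. (2025), with no rate required.

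We now state our main result.

**Theorem 2.** *Fix a model satisfying Assumption 1, an integer $k\ge1$ and a domain $Z$. Smooth, generalizable, $\varepsilon$-benign $k$-surrogates on $Z$ exist for every $\varepsilon>0$ if and only if $\chi(Z)=0$.*

*More precisely, there is $\varepsilon_0>0$, depending only on the model and on $k$, with the following property. If $\chi(Z)\neq0$, then every smooth generalizable $k$-surrogate on $Z$ has, for some $P\in\mathcal P$, a stationary point $z$ of $L_P$ with*

$$
\min_{j\le k}\ell_P(\theta^j_P(z))\ \ge\ \mathbb E_{\theta\sim\mathrm{Unif}(S^{m-1})}\,\ell_P(\theta)\ \ge\ \beta^\star_P+\varepsilon_0 .
$$

The proof is in Appendix A.5. At the bad stationary point, no returned predictor beats a uniformly random one. Since $\varepsilon_0$ does not depend on $Z$, adding convex auxiliary variables does not help.

Convex sets have $\chi=1$, while spheres and shells in $\mathbb R^m$ have $\chi=1+(-1)^{m-1}$. Together with Theorem 3 below, which permits the identity link, this settles what a norm constraint can achieve.

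**Corollary 1.** *Under Assumption 1, let $Z\subset\mathbb R^m$ be the unit sphere or a shell, with the identity link. Smooth, generalizable, $\varepsilon$-benign surrogates exist for every $\varepsilon>0$ if and only if $m$ is even.*

Appendix A.1 illustrates the odd case in binary classification. For odd $m$, one redundant coordinate removes the obstruction: train on $S^m$, and let the link discard the last coordinate.

## 3 Technical approach and theoretical guarantees

### 3.1 Domains with zero Euler characteristic

When $\chi(M)=0$, there is a flow $\varphi_t$ on $M$ whose orbits all visit a prescribed finite collection of open sets within a fixed time $T$. We take a function $f_Q\ge0$ that is positive only at good predictors and use the loss

$$
L_Q(u,y)=-\int_0^T(T-t)\,f_Q(\varphi_t(u))\,dt+\tfrac12\|y-y_0\|^2. \tag{1}
$$

At a stationary point, $f_Q(u)$ equals its average along the orbit of $u$. This average is positive, so $u$ itself is good.

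**Theorem 3.** *Suppose that Assumption 1 holds, $\chi(Z)=0$ and $0<\varepsilon\le1$. Let $\psi:Z\to\mathbb R^m$ be continuous, and suppose that for some $y_0\in C$ every unit vector is a positive multiple of some $\psi(u,y_0)$. Then there is a smooth, generalizable, $\varepsilon$-benign $1$-surrogate of the form (1) with the fixed link $\psi$. Moreover, for every $P\in\mathcal P$ and $\delta\in(0,1)$, if*

$$
n\ge\frac{32}{\varepsilon^2}\Big(m\log\frac{96\gamma}{\varepsilon}+\log\frac2\delta\Big),
$$

*then with probability at least $1-\delta$, every stationary point $z$ of $L_{P_n}$ satisfies $\ell_P(\psi(z))\le\beta^\star_P+\varepsilon$.*

The proof is in Appendix A.7. The construction depends on $\mu$ only through $\gamma$, and it requires no search for $\beta^\star_P$.

### 3.2 Domains with nonzero Euler characteristic

The bound $\varepsilon_0$ in Theorem 2 depends on the number of predictors. The next result determines this dependence in the worst case. Let $C_0=4\cdot10^8$ and

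$$
R(m,\gamma,k)=\min\Big\{1,\sqrt{\tfrac{m\log\gamma}{k}}\Big\}.
$$

**Theorem 4.** *There are universal constants $c_1,C_1>0$ such that the following hold.*

1. *Let $m\ge2$, $\gamma\ge C_0m^2$ and $2\le k+1\le\gamma^{m/24}$. There is a model satisfying Assumption 1, with $d=m+k+1$, that has the following property. Every smooth generalizable $k$-surrogate on a domain with $\chi(Z)\ne0$ has, for some decision-well-specified $P\in\mathcal P$, a stationary point at which all $k$ predictors have excess loss at least $c_1R(m,\gamma,k)$.*
2. *For every model satisfying Assumption 1 and every $k\ge1$, there is a smooth, generalizable, $C_1R(m,\gamma,k)$-benign $k$-surrogate with convex losses on a convex domain. Its construction uses $\mu$.*

The proof is in Appendix A.9. In this range, accuracy $\varepsilon$ takes on the order of $m\log\gamma/\varepsilon^2$ predictors when $\chi(Z)\neq0$, while one predictor suffices when $\chi(Z)=0$. The lower bound also limits the speed of deterministic training on every domain.

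**Corollary 2.** *Consider the model of Theorem 4(1) and any smooth generalizable $1$-surrogate on any domain. Run projected Riemannian gradient descent on $L_P$, with an initial point and step sizes that do not depend on $P$. For some $P\in\mathcal P$, each of the first $k$ iterates has excess loss at least $c_1R(m,\gamma,k)$.*

### 3.3 Exact consistency

Theorem 3 allows a tolerance $\varepsilon>0$, and it allows stationary points that do not minimize the surrogate. In general, neither allowance can be removed.

**Theorem 5.** *For $m\ge2$ and $\gamma\ge C_0m^2$, there is a model satisfying Assumption 1 with the following property. Take a generalizable $1$-surrogate on any domain, not necessarily smooth. Suppose that for every $P\in\mathcal P$, all global minimizers of $L_P$ have excess loss less than $1/4$. Then, for some decision-well-specified $P\in\mathcal P$, the loss $L_P$ has a local minimizer that is not a global minimizer and has positive excess loss.*

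The proof is in Appendix A.10, where we also check that the conclusion holds for CILO restricted to the sphere.

## 4 Scope of the results

Our results do not contradict the landscape theorem of Bennouna et al. (2025). They show that its exception at zero cannot be removed by choosing another smooth generalizable loss on a compact convex domain. Their barrier loss lives on an unbounded, data-dependent set, which Definition 1 does not cover. Their analysis of that loss assumes that the iterates have a limit point.

The stationary points in Theorems 2 and 4 may be saddles or maxima, and the distribution in Corollary 2 depends on the initialization. These results therefore do not rule out randomized methods. Theorem 5 produces a local minimizer, but gives no quantitative bound on its excess loss. Finally, both of our constructions evaluate the target loss on a net of size exponential in $m$. We make no polynomial-time claim.

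## A Appendix

### A.1 Example in binary classification

**Example 1.** Let $W=[-1,1]$ and $\hat c_\theta(x)=\theta^\top x$, with $x$ uniform on $S^{m-1}$. For a unit vector $a$, let $P^a$ have $c=\operatorname{sign}(a^\top x)$. Take a smooth generalizable surrogate on the sphere, with the identity link. By Lemma 2 below, $\theta\mapsto(\nabla L_{P^{-\theta}})(\theta)$ is a continuous tangent vector field. If $m$ is odd, it vanishes at some $\theta$ by the hairy ball theorem. This $\theta$ is stationary under $P^{-\theta}$, and its decision is almost surely wrong.

One might expect the same in every dimension, since every loss on the sphere has a maximizer. Theorem 3 shows that for even $m$, the maximizers and saddles can all be kept among the near-optimal predictors as the distribution varies.

### A.2 Previous approaches and related ideas

**Surrogates for decision losses.** The SPO+ loss of Elmachtoub and Grigas (2022) is convex, and its consistency guarantee assumes a well-specified model. Huang and Gupta (2024) prove best-in-class guarantees for global minimizers of a nonconvex surrogate, and point out that NP-hardness limits what efficient training can achieve. Bennouna et al. (2025) give a guarantee for nonzero stationary points. Their margin condition adapts that of Hu et al. (2022). These works analyze particular losses, whereas our lower bounds cover every surrogate with the stated properties. Furman et al. (2026) separate landscape quality from computational hardness in a different setting.

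**Topological limits on stable learning.** Chase et al. (2023) and Dixon et al. (2023) use fixed-point arguments to study replicability. The closest result to the negative half of Theorem 2 is due to Chase et al. (2024), who show that no infinite class is agnostically list-replicable with a list size independent of the accuracy. Blondal et al. (2025) treat accuracy-dependent lists, and Blondal et al. (2026) prove tight realizable bounds.

Those results concern hypotheses that recur exactly across samples. Here predictors may move continuously with the distribution, and a set of stationary points may be infinite and admit no continuous selection. This freedom is what makes the positive half of Theorem 2 possible. Our dimension count is in the spirit of the lower bounds for continuous approximation in DeVore et al. (1989).

**Flows and widths.** Topological constraints on the critical points of a single potential are classical; see Koditschek and Rimon (1990). Lemma 4 combines the disjoint transversals of Wilson (1966) with the conjugation idea of Anosov and Katok (1970) and Fathi and Herman (1977). We claim no novelty for that lemma. Theorem 4(2) uses the low-$M^*$ estimate of Pajor and Tomczak-Jaegermann (1986).

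### A.3 Two stability lemmas

**Lemma 1.** *For unit vectors $\theta,\theta'$, we have $\mu(\pi_\theta\ne\pi_{\theta'})\le2\gamma\|\theta-\theta'\|$. Consequently, for $P\in\mathcal P$,*

$$
|\ell_P(\theta)-\ell_P(\theta')|\le4\gamma\|\theta-\theta'\|,\qquad\|\pi_\theta-\pi_{\theta'}\|^2_{L^2(\mu)}\le8\gamma\|\theta-\theta'\| .
$$

*Proof.* The predicted cost of each vertex changes by at most $\|\theta-\theta'\|$. The decision can therefore change only if $\Delta_\theta(x)\le2\|\theta-\theta'\|$. Apply Assumption 1 and $\operatorname{diam}W\le2$. □

**Lemma 2.** *Equip $\mathcal P$ with the total variation distance. For a generalizable surrogate, $L_P(z)$ and $\psi_P(z)$ are jointly continuous in $(P,z)$. If the surrogate is also smooth, then so is $\nabla L_P(z)$.*

*Proof.* Fix $\eta>0$, and choose $n$ such that the probability in Definition 2 is at most $1/4$ for all $P$. If $\mathrm{TV}(P,P')<1/(4n)$, the laws of the two samples are within $1/4$ in total variation. Hence some sample is $\eta$-accurate for both $P$ and $P'$. It follows that $(L_P,\psi_P)$ and $(L_{P'},\psi_{P'})$ are uniformly within $2\eta$.

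Now let $P^i\to P$. For a smooth surrogate, the gradients $\nabla L_{P^i}$ are precompact in the uniform norm by the Arzelà–Ascoli theorem. Since $L_{P^i}\to L_P$ uniformly, every subsequential limit of the gradients equals $\nabla L_P$. □

### A.4 Key lemma for the lower bounds

Let $G(x)\in\mathbb R^{d\times r}$ be measurable with $\|G(x)\|_{\rm op}\le1/2$. For $a$ in the closed unit ball $B^r$, define $P_a\in\mathcal P$ by

$$
c=G(x)a+\xi ,
$$

where $\xi$ is independent of $x$ and uniform on the ball of radius $1/2$ in $\mathbb R^d$. The map $a\mapsto P_a$ is continuous in total variation. For $\theta\ne0$,

$$
\ell_{P_a}(\theta)=a^\top g(\theta),\qquad g(\theta):=\mathbb E\big(G(x)^\top\pi_\theta(x)\big).
$$

Fix $\bar g$ in the convex hull of $g(S^{m-1})$. Set $h(\theta)=\|\theta\|(g(\theta)-\bar g)$ and $h(0)=0$. By Lemma 1, $g$ is Lipschitz on the sphere. Hence $h$ is Lipschitz and positively homogeneous on $\mathbb R^m$. Define the cone

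$$
\mathcal S_k=\{h(\theta^1)+\dots+h(\theta^k):\theta^1,\dots,\theta^k\in\mathbb R^m\}.
$$

**Lemma 3.** *Suppose that $\mathcal S_k\ne\mathbb R^r$ and $\chi(Z)\ne0$. For every smooth generalizable $k$-surrogate on $Z$, there are a unit vector $a$ and a stationary point $z$ of $L_{P_a}$ such that $\ell_{P_a}(\theta^j_{P_a}(z))\ge a^\top\bar g$ for all $j$.*

*Proof.* We couple a gradient step with an adversarial update of $a$ and find a fixed point.

**Step 1.** Write $h_j(a,z)=h(\theta^j_{P_a}(z))$ and $s_-=\max(-s,0)$. Let

$$
Y(a,z)=\sum_{j=1}^k\big(a^\top h_j(a,z)\big)_-\,h_j(a,z).
$$

By homogeneity, $Y(a,z)\in\mathcal S_k$. Choose $q\notin\mathcal S_k$. Then $tq\notin\mathcal S_k$ for all $t>0$. Choose $\tau>0$ such that $\tau\|\nabla_uL_P\|$ is always less than the injectivity radius of $M$. For $t>0$, define a self-map of $B^r\times M\times C$ by

$$
(a,u,y)\longmapsto\left(\frac{Y(a,z)-tq}{\|Y(a,z)-tq\|},\ \exp_u\big(-\tau\nabla_uL_{P_a}(z)\big),\ \mathrm{Proj}_C\big(y-\nabla_yL_{P_a}(z)\big)\right),
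$$

where $z=(u,y)$. This map is continuous by Lemma 2. It is homotopic to the identity, using line segments in the two convex factors and shrinking $\tau$ to zero in $M$. The space is compact and triangulable, and the Lefschetz number of the map is $\chi(B^r\times Z)=\chi(Z)\ne0$. The Lefschetz fixed-point theorem gives a fixed point $(a_t,z_t)$.

**Step 2.** The last two coordinates show that $z_t$ is stationary for $L_{P_{a_t}}$. The first shows that $\|a_t\|=1$ and $a_t^\top(Y(a_t,z_t)-tq)>0$. Therefore

$$
\sum_j\big(a_t^\top h_j(a_t,z_t)\big)_-^2=-a_t^\top Y(a_t,z_t)\le t\|q\| .
$$

Let $(a,z)$ be a limit point as $t\to0$. By Lemma 2, $z$ is stationary for $L_{P_a}$, and $a^\top h_j(a,z)\ge0$ for all $j$. If $\theta^j_{P_a}(z)\ne0$, this is the required inequality. If $\theta^j_{P_a}(z)=0$, use $\ell_{P_a}(0)\ge\max_{\theta\ne0}a^\top g(\theta)\ge a^\top\bar g$. □

### A.5 Proof of Theorem 2

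*Proof.* Suppose first that $\chi(Z)=0$. Then $\dim M\ge1$. Composing a continuous surjection $M\to[0,1]$ with a curve that fills $S^{m-1}$ gives a link as required in Theorem 3. Apply that theorem and repeat the predictor $k$ times. We prove the other direction in two steps.

**Step 1.** The policies $\pi_\theta$ span an infinite-dimensional subspace of $L^2(\mu;\mathbb R^d)$. Otherwise, finitely many of them would span the rest. Their values partition the context space into finitely many cells. On each cell, every $\pi_\theta$ would be almost surely constant and equal to a vertex, so there would be finitely many policies. By Lemma 1 and the connectedness of $S^{m-1}$, there would be only one. This is impossible, because the unique minimizer of a linear function on $W$ cannot also maximize it, so $\pi_\theta\ne\pi_{-\theta}$.

**Step 2.** Let $r=mk+1$. By Step 1, there are unit vectors $\theta_0,\dots,\theta_r$ such that the functions $\pi_{\theta_i}-\pi_{\theta_0}$, $1\le i\le r$, are linearly independent. Take these functions, divided by $4\sqrt r$, as the columns of $G$. Then $\|G(x)\|_{\rm op}\le1/2$. Let $\bar g$ be the average of $g$ over the sphere.

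For $a\ne0$, the function $Ga$ is a nonzero element of the span of the columns, so it is not orthogonal to all of them. Hence $\ell_{P_a}$ is not constant on the sphere, and its average exceeds its minimum. By continuity and compactness,

$$
\varepsilon_0:=\min_{\|a\|=1}\Big(a^\top\bar g-\min_{\|\theta\|=1}a^\top g(\theta)\Big)>0 .
$$

Finally, $\mathcal S_k$ is a Lipschitz image of $\mathbb R^{mk}$, so it has measure zero in $\mathbb R^r$. Lemma 3 concludes the proof. □

### A.6 Key lemma to prove Theorem 3

**Lemma 4.** *Suppose that $\chi(M)=0$, and let $U_1,\dots,U_N\subset M$ be nonempty and open. There are a smooth flow $\varphi$ on $M$ and $T>0$ such that every orbit segment $\{\varphi_t(u):0\le t\le T\}$ meets every $U_i$.*

*Proof.* If $\dim M=1$, then $M$ is a circle and a rotation suffices. Assume that $\dim M\ge2$. By Hopf's theorem, a closed connected manifold with $\chi=0$ carries a nowhere vanishing smooth vector field. Let $\varphi^0$ be its flow.

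**Step 1.** Let $B$ be the closed unit ball of dimension $\dim M-1$. By the flow-box theorem and compactness, finitely many sets $F(B\times(-\tau_F,\tau_F))$, with $\tau_F\le1$, cover $M$. Here each $F$ is a smooth embedding of $\operatorname{int}(2B)\times(-\tau_F,\tau_F)$ with $F(b,t)=\varphi^0_t(F(b,0))$.

A *slice* is a set $F(B'\times\{t\})$, where $B'\subset\operatorname{int}(2B)$ is a closed ball. Slices are compact and transverse to the flow. An orbit therefore meets a given slice only finitely often in bounded time.

We choose disjoint slices with colors in $\{1,\dots,N\}$, treating the pairs $(F,i)$ one at a time. Let $K$ be the union of the slices chosen so far. For each $b\in B$, some $F(b,t)$ lies outside $K$. Since $K$ is closed, there are a closed ball $B_b$ centered at $b$ and an open interval $I_b$ such that $F(B_b\times I_b)$ misses $K$. Finitely many $B_b$ cover $B$. Choose pairwise distinct times $t_b\in I_b$ for them, and add the slices $F(B_b\times\{t_b\})$ with color $i$. These slices are disjoint from each other and from $K$.

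At the end, every point reaches each color in time less than $2$, forward or backward. Every orbit segment of duration $4$ thus meets every color.

**Step 2.** On a connected manifold of dimension at least two, a diffeomorphism can take any finite tuple of distinct points to any other such tuple of the same length. Choose a diffeomorphism $H_1$ that takes the center of each slice of color $i$ into $U_i$.

The slices have disjoint neighborhoods that are thin ellipsoids in box coordinates, with the same centers. Compress each ellipsoid radially, keeping a neighborhood of its boundary fixed. This defines a diffeomorphism $H_0$ that moves each slice as close to its center as we wish. For a strong enough compression, $H=H_1\circ H_0$ maps every slice of color $i$ into $U_i$. Take $\varphi_t=H\circ\varphi^0_t\circ H^{-1}$ and $T=4$. □

### A.7 Proof of Theorem 3

*Proof.* Let $\omega=\varepsilon/(32\gamma)$, and let $\theta_1,\dots,\theta_N$ be an $\omega$-net of $S^{m-1}$ with $N\le(96\gamma/\varepsilon)^m$. The sets

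$$
V_i=\Big\{u\in M:\ \psi(u,y_0)\ne0,\ \Big\|\frac{\psi(u,y_0)}{\|\psi(u,y_0)\|}-\theta_i\Big\|<\omega\Big\}
$$

are nonempty and open. Choose nonzero smooth functions $b_i\ge0$ supported in $V_i$, and apply Lemma 4 to $U_i=\{b_i>0\}$. Define $L_Q$ by (1), with

$$
f_Q=\sum_ip_i(Q)\,b_i,\qquad p_i(Q)=\max\Big\{0,\ \frac\varepsilon4+\min_j\ell_Q(\theta_j)-\ell_Q(\theta_i)\Big\}.
$$

The loss is a fixed quadratic plus a combination of fixed smooth functions with coefficients $p_i(Q)\in[0,\varepsilon/4]$. The surrogate is therefore smooth. Let $e(Q)=\max_j|\ell_Q(\theta_j)-\ell_P(\theta_j)|$. Then $|p_i(Q)-p_i(P)|\le2e(Q)$, and Hoeffding's inequality gives

$$
\mathbb P\big(e(P_n)>\eta\big)\le2Ne^{-n\eta^2/2}. \tag{2}
$$

Hence the surrogate is generalizable.

Let $(u,y)$ be stationary for $L_Q$. Taking $y'=y_0$ in Definition 1 gives $y=y_0$. Differentiating along the flow and integrating by parts,

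$$
0=\frac{d}{ds}L_Q(\varphi_s(u),y_0)\Big|_{s=0}=Tf_Q(u)-\int_0^Tf_Q(\varphi_t(u))\,dt .
$$

At least one weight equals $\varepsilon/4$, and the orbit meets the corresponding set $U_i$. The integral is therefore positive, and so is $f_Q(u)$. Thus $u\in V_i$ for some $i$ with $p_i(Q)>0$. If $e(Q)\le\varepsilon/4$, Lemma 1 gives

$$
\ell_P(\psi(u,y_0))\le\ell_P(\theta_i)+4\gamma\omega\le\min_j\ell_P(\theta_j)+\frac{3\varepsilon}4+4\gamma\omega\le\beta^\star_P+\frac{3\varepsilon}4+8\gamma\omega=\beta_P^\star+\varepsilon .
$$

Taking $Q=P$ shows that the surrogate is $\varepsilon$-benign. Taking $Q=P_n$ and using (2) with $\eta=\varepsilon/4$ proves the sample bound. □

### A.8 A family of hard models

**Lemma 5.** *Let $m\ge2$ and $\gamma\ge C_0m^2$, and let $\lambda_1,\dots,\lambda_N\in\mathbb R^r$ be unit vectors with $N\le\gamma^{m/12}$. Put $\kappa=1/(2\sqrt2)$. There are a model satisfying Assumption 1, with $d=m+r$, and a constant matrix $G$ of norm $1/2$ such that*

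$$
g(\theta)=\kappa\sum_{i=1}^Ns_i(\theta)\lambda_i\qquad(\theta\ne0).
$$

*The functions $s_i:\mathbb R^m\setminus\{0\}\to[0,1]$ are continuous, each attains the value $1$ on the unit sphere, and at most one is positive at any point. If $a\in B^r$ and $\min_ia^\top\lambda_i\le0$, then $\beta^\star_{P_a}=\kappa\min_ia^\top\lambda_i$ and $P_a$ is decision-well-specified.*

*Proof.* **Step 1: the model.** Let $\rho=\gamma^{-1/6}/13$. The balls of radius $13\rho$ around a maximal $13\rho$-separated subset of $S^{m-1}$ cover the sphere, so their projections cover the unit ball of $\mathbb R^{m-1}$. Such a subset therefore has at least $(13\rho)^{-(m-1)}\ge\gamma^{m/12}$ points. Choose $N$ of them, $u_1,\dots,u_N$.

Let $V$ be a maximal $\rho$-separated subset of the sphere. For $v\in V$, set $\lambda(v)=\lambda_i$ if $\|v-u_i\|\le3\rho$, and $\lambda(v)=0$ if there is no such $i$. Define

$$
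W=\operatorname{conv}\big\{(v,\lambda(v))/\sqrt2:\ v\in V\big\},\qquad Ga=(0,a/2).
$$

All the listed points are vertices, since the $v$ are distinct unit vectors. The context is $x=(U,\sigma)$, where $U$ is a Haar orthogonal matrix and $\sigma\in[0,1]$ is independent with density $m\sigma^{m-1}$. Let

$$
\Phi(x)\theta=\big(-\tfrac12(\theta+\rho\sigma U\theta),\ 0\big).
$$

The norm bounds in Assumption 1 hold.

For a unit vector $\theta$, the point $y=\theta+\rho\sigma U\theta$ is uniform on the ball $B$ of radius $\rho$ around $\theta$. The decision selects the $v\in V$ that maximizes $y^\top v$. This $v$ is within $\rho$ of $y/\|y\|$, and hence within $3\rho$ of $\theta$.

**Step 2: the margin.** Divide $B$ into the convex cells $K_v$ on which $v$ is a maximizer, keeping those with nonempty interior. Let $A_{vv'}$ be the $(m-1)$-dimensional area of $K_v\cap K_{v'}$. On this face, the outer normal of $K_v$ is $(v'-v)/\|v'-v\|$. Apply the divergence theorem to the constant field $v$ on $K_v$ and sum over cells. This gives

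$$
\sum_{\{v,v'\}}A_{vv'}\|v-v'\|\le\operatorname{area}(\partial B)=\frac m\rho\operatorname{vol}(B).
$$

The total surface area of the cells is thus at most $(1+2/\rho)\operatorname{area}(\partial B)\le3m\rho^{-2}\operatorname{vol}(B)$.

Suppose that $y\in K_v$ and $\Delta_\theta(x)\le t$. Then $y^\top(v-v')\le2\sqrt2\,t$ for some $v'\neq v$, so $y$ is within $2\sqrt2\,t/\rho$ of $\partial K_v$. In a convex body, the points within distance $s$ of the boundary have volume at most $s$ times the surface area. Consequently,

$$
\mu(\Delta_\theta(x)\le t)\le\frac{9m}{\rho^3}\,t=19773\,m\sqrt\gamma\,t\le\gamma t .
$$

**Step 3: the losses.** Let $s_i(\theta)$ be the probability that the selected $v$ is within $3\rho$ of $u_i$. The formula for $g$ follows, and $s_i$ is continuous by Lemma 1. By Step 1, $s_i(u_i)=1$, and $s_i(\theta)>0$ implies $\|\theta/\|\theta\|-u_i\|\le6\rho$. At most one $s_i$ is therefore positive at any point.

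If $\min_ia^\top\lambda_i\le0$, then $\min_{w\in W}(Ga)^\top w=\kappa\min_ia^\top\lambda_i$. For a minimizing index $i$, the policy $\pi_{u_i}$ attains this value almost surely. □

### A.9 Proofs of Theorem 4 and Corollary 2

*Proof of part 1.* Let $r=k+1$ and $s=\lfloor(m/24)\log_3\gamma\rfloor$, so that $s\ge1$. Divide the $r$ coordinates into $J=\lceil r/s\rceil$ blocks of size at most $s$. In the unit sphere of each block, choose a maximal $1$-separated set. It has at most $3^s$ points, and every unit vector of the block has inner product at least $1/2$ with one of them.

Let $\lambda_1,\dots,\lambda_N$ be all the chosen points. Since $N\le(k+1)3^s\le\gamma^{m/12}$, Lemma 5 applies. A unit vector $a$ has norm at least $J^{-1/2}$ on some block, so $\min_ia^\top\lambda_i\le-1/(2\sqrt J)$. Hence $P_a$ is decision-well-specified and

$$
\beta^\star_{P_a}\le-\frac{\kappa}{2\sqrt J}.
$$

The same inequality shows that no hyperplane strictly separates $0$ from the points $\kappa\lambda_i$. We may therefore take $\bar g=0$.

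Each $h(\theta)$ is a multiple of a single $\lambda_i$. Thus $\mathcal S_k$ lies in a finite union of subspaces of dimension at most $k$, and is not all of $\mathbb R^{k+1}$. Lemma 3 gives a unit vector $a$ and a stationary point of $L_{P_a}$ at which all $k$ predictors have nonnegative loss. Their excess loss is at least $\kappa/(2\sqrt J)$. The result follows from $J\le1+2k/s$ and $s\ge(m/48)\log_3\gamma$. □

*Proof of part 2.* Let $\varepsilon=C_2\sqrt{m\log\gamma/k}$, where $C_2\geq1$ is a universal constant chosen below. If $\varepsilon\ge1$, a constant predictor on a one-point domain suffices, since every excess loss is at most $2$. Assume that $\varepsilon<1$, which implies $k\ge2$.

**Step 1: a low-dimensional approximation.** Let $\theta_1,\dots,\theta_N$ be an $\varepsilon/(4\gamma)$-net of the sphere, and write $\boldsymbol\ell_P=(\ell_P(\theta_i))_{i\le N}$. By Lemma 1, $\min_i\ell_P(\theta_i)\le\beta^\star_P+\varepsilon$.

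Define $A:\mathbb R^N\to L^2(\mu;\mathbb R^d)$ by $Ae_i=\pi_{\theta_i}$, and let $K$ be the image of the $\ell_1$ unit ball. For $0<\eta\le2$, Lemma 1 shows that the policies can be covered by $(24\gamma/\eta^2)^m$ balls of radius $\eta$ in $L^2$. Dudley's inequality then bounds the Gaussian width of $K$:

$$
w(K)\le1+O(1)\int_0^2\sqrt{m\log(24\gamma/\eta^2)}\,d\eta=O\big(\sqrt{m\log\gamma}\big).
$$

We use the low-$M^*$ estimate (Pajor and Tomczak-Jaegermann, 1986; Vershynin, 2018, Section 9.4). It states that for a symmetric convex body $K$ in a Euclidean space and any integer $j\ge1$, there is a subspace $\mathcal F$ of codimension at most $j$ such that $K\cap\mathcal F$ has radius $O(w(K)/\sqrt j)$. Apply it in the range of $A$ with $j=k-1$. For $C_2$ large enough, the radius is at most $\varepsilon$.

Let $E=A^*(\mathcal F^\perp)\subset\mathbb R^N$, where the orthogonal complement is taken in the range of $A$. Then $\dim E\le k-1$. Writing $\bar c(x)=\mathbb E_P(c\mid x)$, we have $\boldsymbol\ell_P=A^*\bar c$ and $\|\bar c\|_{L^2}\le1$. By duality, for every $P\in\mathcal P$,

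$$
\min_{z\in E}\|z-\boldsymbol\ell_P\|_\infty=\max\big\{\langle\bar c,A\nu\rangle:\|\nu\|_1\le1,\ A\nu\in\mathcal F\big\}\le\varepsilon. \tag{3}
$$

**Step 2: the loss.** Let $Z=E\cap[-2,2]^N$, viewed as a convex body in $E$, and let

$$
L_Q(z)=\frac1N\sum_{i=1}^N\max\big\{0,\ |z_i-\ell_Q(\theta_i)|-\varepsilon\big\}^2 .
$$

This loss is convex and smooth, and it is generalizable by Hoeffding's inequality. By (3), the minimum of $L_P$ on $Z$ is zero. Every stationary point of $L_P$ therefore satisfies $\|z-\boldsymbol\ell_P\|_\infty\le\varepsilon$.

**Step 3: the link.** Triangulate $Z$ into simplices of $\ell_\infty$-diameter at most $\varepsilon$, and pass to the barycentric subdivision. Give the barycenter of a $j$-dimensional face the color $j+1$. This uses at most $k$ colors, and the vertices of each simplex have distinct colors.

For a vertex $\zeta$, let $\Lambda_\zeta$ be its piecewise affine hat function, and choose $i(\zeta)\in\arg\min_i\zeta_i$. Define the continuous link

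$$
\theta^j(z)=\sum_{\zeta\text{ of color }j}\Lambda_\zeta(z)\,\theta_{i(\zeta)},\qquad j=1,\dots,k .
$$

At any $z$, each sum has at most one nonzero term, and at least one sum is nonzero. That predictor is a positive multiple of some $\theta_{i(\zeta)}$ with $\|\zeta-z\|_\infty\le\varepsilon$. If $z$ is stationary, then $\|\zeta-\boldsymbol\ell_P\|_\infty\le2\varepsilon$, and so

$$
\ell_P(\theta_{i(\zeta)})\le\min_i\ell_P(\theta_i)+4\varepsilon\le\beta_P^\star+5\varepsilon .
$$

The surrogate is therefore $5\varepsilon$-benign. □

*Proof of Corollary 2.* By Lemma 2 and induction, the first $k$ iterates and their linked predictors are continuous in $P$. Regard these predictors as a link on a one-point domain, with zero loss. This domain has $\chi=1$. The proof of Lemma 3 uses generalizability only through continuity in $P$, so the proof of Theorem 4(1) applies. □

### A.10 Proof of Theorem 5

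*Proof.* Apply Lemma 5 with $r=N=2$ and $\lambda_i=e_i$. For $t\in[0,\pi/2]$, let $a(t)=-(\cos t,\sin t)$, and use the subscript $t$ for $P_{a(t)}$. These distributions are decision-well-specified, and for $\theta\ne0$,

$$
\ell_t(\theta)=-\kappa\big(s_1(\theta)\cos t+s_2(\theta)\sin t\big),\qquad\beta_t^\star=-\kappa\max\{\cos t,\sin t\}\le-\tfrac14 .
$$

The sets $O_i=\{\theta\ne0:s_i(\theta)>0\}$ are open and disjoint. Both meet the sphere, which is connected, so some unit vector lies in neither. Hence $\ell_t(0)\ge0$. Every predictor with excess loss less than $1/4$ thus lies in $O_1\cup O_2$. It lies in $O_1$ when $t=0$, and in $O_2$ when $t=\pi/2$.

By Lemma 2, the set of pairs $(t,z)$ with $z\in\arg\min L_t$ is compact. The conditions $\psi_t(z)\in O_1$ and $\psi_t(z)\in O_2$ partition it into two relatively open sets, so both parts are compact. Their projections $T_1$ and $T_2$ are closed and cover $[0,\pi/2]$. After exchanging the indices and reflecting $t$ if necessary, we may assume that $\pi/4\in T_1$. Then $t^\star=\max T_1$ lies in $[\pi/4,\pi/2)$.

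Let $K$ be the set of global minimizers of $L_{t^\star}$ that $\psi_{t^\star}$ maps into $O_1$. It is nonempty and compact. Choose a compact neighborhood $U$ of $K$ in $Z$ with $\psi_{t^\star}(U)\subset O_1$. The boundary $\partial U$, taken relative to $Z$, contains no global minimizer. With the convention $\min\emptyset=\infty$, this gives

$$
\min_UL_{t^\star}<\min_{\partial U}L_{t^\star}.
$$

For $t$ slightly larger than $t^\star$, Lemma 2 preserves both this inequality and the inclusion $\psi_t(U)\subset O_1$. Hence $L_t$ has a local minimizer $z$ with $\psi_t(z)\in O_1$. It is not a global minimizer, because $t\notin T_1$. Since $t>\pi/4$, we also have

$$
\ell_t(\psi_t(z))\ge-\kappa\cos t>-\kappa\sin t=\beta^\star_t .
$$

Its excess loss is therefore positive. □

**Remark 1.** This argument uses generalizability only through continuity in $(t,z)$, so it applies directly to CILO on the unit sphere. Use the noiseless costs $c=Ga(t)$, which give the same target losses there, and take $\beta=\beta_t^\star+1/8$. By Theorem 2 of Bennouna et al. (2025), the global minimizers of CILO have excess loss at most $1/8$. The dual formula and multiplier bound in their Appendix A.12 express CILO as

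$$
\max_{0\le y\le16}\Big\{\mathbb E\min_{w\in W}(\hat c_\theta(x)+yc)^\top w-y\beta\Big\}-\mathbb E\min_{w\in W}\hat c_\theta(x)^\top w ,
$$

which is continuous in $(t,\theta)$. For some $t$, CILO restricted to the sphere therefore has a local minimizer that is neither global nor best-in-class.
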